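# Sharp Minimax Uncertainty Principles in Risk-Aware Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how stable the squared error of an accurate estimator can be. Accuracy is measured by the worst-case mean squared error (mse), and risk by the worst-case variance of the squared error (vse). We prove a non-asymptotic uncertainty principle between the two, valid for every estimator in Gaussian noise, and we identify their exact asymptotic Pareto frontier in regular parametric models.

Our main result is the complete asymptotic frontier for sparse states, modeled by an $\ell_1$ ball of radius $L$ at noise level $\sigma$. It is a Legendre-type transform of a solution of the porous medium equation. In particular, every uniformly consistent estimator obeys
$$\mathrm{mse}\cdot\mathrm{vse}\ge(8\alpha^2-o(1))L^2\sigma^4,$$
where $\alpha=0.33205\ldots$ is the Blasius constant of boundary layer theory, and $8\alpha^2$ cannot be improved. For asymptotically minimax estimators, the normalized product diverges.

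## 1 Introduction

Estimators are usually ranked by their expected loss. A user who acts on a single estimate, however, incurs one realization of that loss, and has reason to ask how far it can stray from its mean. Risk-aware estimation makes this variability part of the design.

In the Bayesian setting, Kalogerias, Chamon, Pappas and Ribeiro [1] measured risk by the expected posterior variance of the squared error (sev). Koumpis and Kalogerias [2] then asked whether accuracy and risk obey an uncertainty principle like those of Heisenberg and Gabor, and bounded their product from below. Their constant is defined as the least value of that product along the Pareto frontier of a given joint law. It therefore needs a prior and is left unevaluated. Moreover, for Gaussian posteriors the two criteria do not conflict at all.

We pose their question without a prior, in the setting of the Cramér–Rao bound. The state is fixed and unknown, and the variance is taken over the observations. This gives a functional different from sev, for which the conflict is present even in the simplest Gaussian models.

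Sharp results on the mean alone are due to Pinsker [3] and to Donoho and Johnstone [4]. The closest two-criteria results are the bias–variance bounds of Low [5] and of Derumigny and Schmidt-Hieber [6]. They bound the variance of the estimator. This does not bound the variance of its loss, since an estimator can move a great deal while staying at a nearly constant distance from the state. Fluctuations of the loss, and of loss estimates, have been studied for given procedures [7, 8]. We know of no earlier determination of the mean–variance frontier of the loss over all estimators. Our results are the following.

**–A Prior-Free Uncertainty Principle (Section 3).** If $k$ coefficients do not suffice to describe the state set at the accuracy of an estimator, then its vse is at least $\frac37k\sigma^4$. For solid orthosymmetric sets this order is attained.

**–Exact Frontiers via Risk Curvature (Section 4).** The vse controls the Hessian of the risk function. In regular parametric models, this reduces the asymptotic frontier to a deterministic convex program. For Sobolev classes it gives a power law with a sharp constant.

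**–The Complete Frontier for Sparse States (Section 5).** For $\ell_1$ balls we determine the frontier, constants included, from the minimax risk up to the boundary of consistency. Its two ends are governed by the Barenblatt and Blasius solutions of one nonlinear diffusion equation.

Section 6 discusses the results. The lemmas are proved in the Appendix.

## 2 Variance-Constrained Minimax Estimation

Except in Theorem 2, we observe
$$Y_i=x_i+\sigma Z_i,\qquad i\ge1,$$
where $x\in\Theta\subset\ell_2$ and the $Z_i$ are independent standard normals. An estimator $\hat X$ is any measurable $\ell_2$-valued function of $Y$. We identify $\mathbb R^d$ with the first $d$ coordinates, and write $\|\cdot\|$ for the Euclidean and Frobenius norms. With $\mathcal E_x=\|\hat X-x\|^2$, define
$$\mathrm{mse}(\hat X)=\sup_{x\in\Theta}\mathbb E_x\mathcal E_x,\qquad \mathrm{vse}(\hat X)=\sup_{x\in\Theta}\mathrm{Var}_x\,\mathcal E_x .$$
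The frontier is
$$V(R)=\inf\{\mathrm{vse}(\hat X):\mathrm{mse}(\hat X)\le R\}.$$

All our upper bounds come from one family. Call $\varphi:\mathbb R^d\to\mathbb R$ a *potential* if $\|\nabla\varphi\|^2\le4\varphi$, and put $A_\varphi=I-\frac12\nabla^2\varphi$. Writing $Y$ for the first $d$ observations, define
$$\hat X_\varphi=\Big(Y-\tfrac12\nabla\varphi(Y),\ \sqrt{\varphi(Y)-\tfrac14\|\nabla\varphi(Y)\|^2}\Big)\in\mathbb R^{d+1}.\tag{1}$$
For $x\in\mathbb R^d$ and $\Delta=Y-x$, its loss is $\|\Delta\|^2-\langle\nabla\varphi(Y),\Delta\rangle+\varphi(Y)$. Therefore
$$\nabla_\Delta\mathcal E_x=2A_\varphi(Y)\Delta,\qquad \mathcal E_x=\varphi(x)+2\int_0^1t\,\langle A_\varphi(x+t\Delta)\Delta,\Delta\rangle\,dt.\tag{2}$$
Thus the last coordinate in (1) cancels the first-order fluctuation of the loss.

Any $\varphi\ge0$ with $A_\varphi\succeq0$ on $\mathbb R^d$ is a potential, because
$$0\le\varphi\big(y-\tfrac12\nabla\varphi(y)\big)\le\varphi(y)-\tfrac14\|\nabla\varphi(y)\|^2 .$$

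## 3 Uncertainty Principles

Our lower bounds rest on two lemmas. Restrict the state to $\mathbb R^N$, and let $g(Y)$ be any statistic. For $i,j\le N$, set $m_i(x)=\mathbb E_x\hat X_i$ and
$$e_i(x)=\sigma^{-1}\mathbb E_x\{(\mathcal E_x-g)Z_i\},\qquad S_{ij}(x)=\sigma^{-2}\mathbb E_x\{(\mathcal E_x-g)(Z_iZ_j-\delta_{ij})\}.$$
Let $r(x)=\mathbb E_x\mathcal E_x$ be the risk function. The inequality below is Bhattacharyya's [9], applied to the loss.

**Lemma 1 (Information Identities).** *Suppose that $\mathbb E_x\|\hat X\|^2$ and $\mathrm{Var}_x(\mathcal E_x-g)$ are finite at some $x\in\mathbb R^N$. Then $m,e,S$ are smooth on $\mathbb R^N$, and*
$$\mathrm{Var}_x(\mathcal E_x-g)\ge\sigma^2\|e\|^2+\tfrac12\sigma^4\|S\|^2,\qquad S_{ij}=\partial_je_i+2\partial_im_j.\tag{3}$$
*If $g=0$, then also*
$$\nabla r=e-2(m-x),\qquad A_r=\tfrac12\big(S-\nabla e-(\nabla e)^\top\big).\tag{4}$$

We use the standard prior with density $\tau^{-1}\cos^2(\pi t/2\tau)$ on $[-\tau,\tau]$. Its score has mean zero and variance $\pi^2/\tau^2$. A bar denotes convolution with the $N$-fold product of this density.

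**Lemma 2 (Risk Curvature).** *Let mse and vse be finite. If $x+[-\tau,\tau]^N\subset\Theta$, then $0\le\bar r(x)\le\mathrm{mse}(\hat X)$ and*
$$\|A_{\bar r}(x)\|^2\le\frac{\mathrm{vse}(\hat X)}{2\sigma^4}\Big(1+\frac{2\pi^2\sigma^2}{\tau^2}\Big).$$

As in [10], we measure $\Theta$ by the boxes it contains. Let $\mathcal W_k(\Theta)$ be the supremum of $\sum_{i>k}\tau_i^2$ over all finite-dimensional boxes in $\Theta$, of any center and orientation, with half-sides $\tau_1\ge\tau_2\ge\cdots$. A set is *solid orthosymmetric* if it contains $\prod_i[-|x_i|,|x_i|]$ whenever it contains $x$. For such a set, $\mathcal W_k$ bounds the squared error of the best $k$-term approximation of every state.

**Theorem 1 (Uncertainty Principle).** *Let $\Theta$ be arbitrary and $k\ge1$. If $4\pi^2\,\mathrm{mse}(\hat X)<\mathcal W_k(\Theta)$, then, for every statistic $g$,*
$$\sup_{x\in\Theta}\mathrm{Var}_x\big(\mathcal E_x-g(Y)\big)\ge\tfrac37\,k\sigma^4 .$$
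*In particular, $\mathrm{vse}(\hat X)\ge\frac37k\sigma^4$. Conversely, if $\Theta\subset\mathbb R^d$ is solid orthosymmetric, $k\le d$ and $\mathcal W_k(\Theta)<\infty$, then some estimator has*
$$\mathrm{mse}\le3\mathcal W_k(\Theta)+44k\sigma^2\log(3d/k),\qquad\mathrm{vse}\le74k\sigma^4 .$$

*Proof of Theorem 1.* Put $R=\mathrm{mse}(\hat X)$ and $B=4\pi^2R$, and take a box with $\sum_{i>k}\tau_i^2>B$. Then $\sum_i\min(\tau_i^2,B/k)\ge B$, whether or not $\tau_k^2\ge B/k$. We may therefore shrink the box until $\tau_i^2\le B/k$ and $\sum_i\tau_i^2=B$. By invariance of the noise, assume that it is centered and aligned with the axes.

Give $x$ the product $\cos^2$ prior on the box, with scores $\zeta_i$. Let $v$ be the prior mean of $\mathrm{Var}_x(\mathcal E_x-g)$, which we may assume finite. Integration by parts and Cauchy–Schwarz give
$$\sum_i\tau_i^2\,\mathbb E\,\partial_im_i=B-\mathbb E\sum_i\tau_i^2(m_i-x_i)\zeta_i\ge B-\pi\sqrt{RB}=B/2 .$$
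Hence, by (3),
$$B\le\mathbb E\sum_i\tau_i^2(S_{ii}+e_i\zeta_i)\le\frac{\sqrt v}{\sigma^2}\Big(\frac{2B^2}k+\pi^2\sigma^2B\Big)^{1/2}.$$
The van Trees inequality [11] bounds the Bayes risk of coordinate $i$ from below by $(\sigma^{-2}+\pi^2\tau_i^{-2})^{-1}$. Summing gives $R\ge B\sigma^2/(B/k+\pi^2\sigma^2)$, that is, $\pi^2\sigma^2\le B/(3k)$. It follows that $v\ge\frac37k\sigma^4$.

For the converse, let $t^2=\mathcal W_k/k+16\sigma^2\log(3d/k)$. Take $\varphi(y)=\sum_i\varphi_0(y_i)$, where $\varphi_0(u)=u^2$ for $|u|\le t$, and $\varphi_0(u)=2t^2-(2t-|u|)_+^2$ otherwise. This is a potential, and $\varphi\le2kt^2+\mathcal W_k$ on $\Theta$.

By (2), $\mathcal E_x-\varphi(x)$ is a sum of independent terms lying in $[0,2\sigma^2Z_i^2]$. At most $5k$ coordinates have $|x_i|>t/2$. They contribute at most $10k\sigma^2$ to the mean and $60k\sigma^4$ to the variance. Every other term vanishes unless $|Z_i|>t/2\sigma$, which has probability at most $(k/3d)^2$. By Cauchy–Schwarz, these terms contribute at most $2k\sigma^2$ and $14k\sigma^4$. ∎

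The benchmark $g$ allows the loss to be centered at any prediction made from the data. If $g$ is the posterior mean of the loss, the proof shows that the sev of [1, 2] is at least $\frac37k\sigma^4$ under the prior used above.

## 4 Exact Frontiers via Risk Curvature

By (2), the risk function of $\hat X_\varphi$ is nearly $\varphi$, and the variance of its loss is governed by $A_\varphi$. Lemma 2 bounds the same matrix for the risk function of an arbitrary estimator. These two facts match exactly, and not only for Gaussian noise.

Let $\Theta\subset\mathbb R^d$ be a convex body, and observe $n$ independent draws from a positive density $p_x$. Call the model *regular* if the following hold.

1. The Fisher information $\mathcal I(x)$ is continuous and positive definite on $\Theta$, and $\mathbb E_x\|\nabla^2p_x/p_x\|^2$ is bounded.
2. The mean of any statistic with bounded second moment is $C^2$ in the interior of $\Theta$, with derivatives taken under the integral.
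3. For some statistics $\tilde X_n$, the vectors $\sqrt n(\tilde X_n-x)$ have bounded sixth moments, and their moments up to order four converge to those of $\mathcal N(0,\mathcal I(x)^{-1})$, uniformly on $\Theta$.

A minimal exponential family is regular when $x$ is its mean parameter and $\Theta$ lies in the open mean domain. Write $\|A\|_x=\|\mathcal I(x)^{-1/2}A\,\mathcal I(x)^{-1/2}\|$, and define
$$D_\Theta(R)=\inf\Big\{\max_{x\in\Theta}\|A_\varphi(x)\|_x^2:\ \varphi\text{ smooth near }\Theta,\ \ \|\nabla\varphi\|^2\le4\varphi\le4R\text{ on }\Theta\Big\}.$$

**Theorem 2 (Regular Models).** *In a regular model, $n^2V(R)\to2D_\Theta(R)$ for every $R>0$.*

*Proof of Theorem 2.* The program is jointly convex in $(\varphi,R)$, and $\varphi=0$ is feasible. So $D_\Theta$ is finite, convex and continuous on $(0,\infty)$.

Take $\varphi$ feasible at a level below $R$. After adding a small constant, it is a potential on a compact neighborhood of $\Theta$. Use (1) with $\tilde X_n$ in place of $Y$ when $\tilde X_n$ lies in this neighborhood, and output $0$ otherwise. With $\Delta=\tilde X_n-x$, in both cases
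$$\mathcal E_x=\varphi(x)+\langle A_\varphi(x)\Delta,\Delta\rangle+O(\|\Delta\|^3).$$
Thus $\mathrm{mse}\le R$ eventually, and $n^2\mathrm{Var}_x\mathcal E_x\to2\|A_\varphi(x)\|_x^2$ uniformly. This proves the upper bound.

Now take estimators with $\mathrm{mse}\le R$ and $n^2\mathrm{vse}\to v<\infty$ along a subsequence. Define $e$ and $S$ as the gradient and Hessian of $x'\mapsto\mathbb E_{x'}\mathcal E_x$ at $x'=x$. The proof of (4) is unchanged. By Cauchy–Schwarz, $\|e\|=O(n^{-1/2})$ uniformly, so $\|\nabla r\|^2\le4r+o(1)$.

Let $\zeta_i$ be the score of observation $i$. For symmetric $C$, the number $\langle C,S\rangle$ is the covariance of $\mathcal E_x$ with
$$\sum_{i\ne j}\zeta_i^\top C\zeta_j+\sum_i\langle C,\nabla^2p_x/p_x\rangle(Y_i).$$
This variable has variance $2n(n-1)\|\mathcal I^{1/2}C\mathcal I^{1/2}\|^2+O(n\|C\|^2)$. Hence $\|S\|_x\le\sqrt{2v}+o(1)$ uniformly.

Assume that $0$ is interior to $\Theta$. Let $\tilde r(x)=\mathbb E\,r(x+\xi)$, where $\xi$ has a fixed smooth density supported in $\frac\delta2\Theta$. After this smoothing, the terms $\nabla e$ in (4) tend to zero, by integration by parts. For large $n$, the function
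$$\varphi(x)=(1-\delta)^{-2}\big(\tilde r((1-\delta)x)+\delta\big)$$
is feasible at level $(R+\delta)/(1-\delta)^2$. By uniform continuity of $\mathcal I$, it satisfies $\|A_\varphi\|_x^2\le(1+c_\delta)v/2+o(1)$, where $c_\delta\to0$ as $\delta\to0$. Letting $\delta\to0$ gives $v\ge2D_\Theta(R)$. ∎

We return to Gaussian noise. For ellipsoids, the method gives explicit bounds in infinite dimension.

**Theorem 3 (Ellipsoids).** *Let $\Theta=\{x:\sum_ia_i^2x_i^2\le1\}$ with $0<a_i\uparrow\infty$. Put $\mathsf D(R)=\sum_i(1-Ra_i^2)_+^2$ and $K=\#\{i:Ra_i^2<1\}$. For every $\delta\in(0,1)$,*
$$V(R)\ge\frac{2\sigma^4\,\mathsf D\big(R/(1-\delta)^2\big)}{1+2\pi^2\sigma^2K/(\delta^2R)},\qquad V(R+2\sigma^2K)\le2\sigma^4\mathsf D(R).$$
*In particular, let $a_i=i^\beta/L$. If $R/L^2\to0$ and $\sigma^2K/R\to0$, then*
$$R^{1/2\beta}\,V(R)\sim\frac{16\beta^2}{(2\beta+1)(4\beta+1)}\,L^{1/\beta}\sigma^4 .$$

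*Proof of Theorem 3.* The case $K=0$ is trivial. Otherwise, Lemma 2 applies on $(1-\delta)\Theta\cap\mathbb R^K$ with $\tau^2=\delta^2R/K$. For $R'>R/(1-\delta)^2$, the function $\bar r(x)-R'\sum_ia_i^2x_i^2$ is nonnegative at $0$ and negative on the boundary of this set. At an interior maximum, $A_{\bar r}\succeq\mathrm{diag}(1-R'a_i^2)$. The diagonal entries alone give $\|A_{\bar r}\|^2\ge\mathsf D(R')$, and the lower bound follows.

For the upper bound, let $c_i=(1-Ra_i^2)_+$. Use the estimates $c_iY_i$, together with an extra coordinate equal to $(\sum_ic_i(1-c_i)Y_i^2)^{1/2}$. The loss is then exactly
$$\sum_i(1-c_i)x_i^2+\sigma^2\sum_ic_iZ_i^2 .$$
Its mean is at most $R+\sigma^2K$, and its variance is $2\sigma^4\mathsf D(R)$. Placing the extra coordinate at position $j>K$ changes the loss by $O(1/a_j)$ in $L^2$, uniformly in $x$. Let $j\to\infty$.

The last claim follows from $\mathsf D(R)\sim(L^2/R)^{1/2\beta}\int_0^1(1-t^{2\beta})^2dt$. ∎

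## 5 The Complete Frontier for Sparse States

Let $\Theta=\{x\in\mathbb R^d:\|x\|_1\le L\}$ and $\lambda=\sigma\sqrt{2\log(d\sigma/L)}$. We work in the usual sparse regime
$$d\sigma/L\to\infty,\qquad\lambda/L\to0,\tag{5}$$
in which the minimax mse is $(1+o(1))L\lambda$ [4].

The frontier is described by the problem
$$w_T=\tfrac1{16}w_{uu}^2\quad(u>1),\qquad w_u=w\quad(u=1),\tag{6}$$
started from $w(u,0)=u^2$. The function $J=w_{uu}/2$ solves the porous medium equation $J_T=(J^2)_{uu}/8$, and $w_T=J^2/4$. Equations of this type also arise in martingale transport [12]. Since $u^2$ does not meet the boundary condition, we define the solution by approximation.

Let $\alpha=F''(0)=0.332057\ldots$, where $F$ is the Blasius function [13], defined by
$$F'''+\tfrac12FF''=0,\qquad F(0)=F'(0)=0,\qquad F'(\infty)=1 .$$
Put $\kappa=2\alpha$.

**Lemma 3 (Profiles).**

*(i) For each $\varepsilon\in(0,1)$, problem (6) has a smooth solution $w=w^\varepsilon$ with $w(1,0)=1$ and $u^2-\varepsilon\le w(u,0)\le u^2$. Here $J>0$, and $J,J_u,J_T$ are bounded on bounded time intervals. With $\omega_\varepsilon(T)=w^\varepsilon(1,T)$,*
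$$-1\le w_u-2u\le\omega_\varepsilon(T).\tag{7}$$
*The limit $\omega=\lim_{\varepsilon\to0}\omega_\varepsilon$ exists, does not depend on the choice of the $w^\varepsilon$, and satisfies $\omega-\varepsilon\le\omega_\varepsilon\le\omega$.*

*(ii) There is a continuous $w^\infty$ on $[0,\infty)^2$, smooth and solving $w_T=w_{uu}^2/16$ for $u,T>0$, such that*
$$w^\infty(u,0)=u^2,\qquad0\le w^\infty_{uu}\le2,\qquad\kappa u\sqrt T\le w^\infty\le u^2+\kappa u\sqrt T .$$

*(iii) We have $\kappa\sqrt T\le\omega(T)\le2+\kappa\sqrt T$. The function*
$$\mathcal D(\rho)=4\sup_{T>0}\frac{\omega(T)-\rho}{T}$$
*is finite and continuous on $(1,\infty)$, and $(\rho-1)^2\mathcal D(\rho)\to9/256$ as $\rho\downarrow1$.*

Define the characteristic function of the problem by
$$\mathfrak h(\rho)=2\rho\,\mathcal D(\rho),\qquad\mathfrak h(1)=\infty,\qquad\mathfrak h(\infty)=8\alpha^2=0.8820\ldots$$
Since $4\sup_T(\kappa\sqrt T-c)/T=\kappa^2/c$ for $c>0$, part (iii) gives
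$$\mathfrak h(\rho)\ge8\alpha^2,\qquad\mathfrak h(\rho)\le\frac{8\alpha^2\rho}{\rho-2}\ \ (\rho>2),\qquad\mathfrak h(\rho)\sim\frac9{128(\rho-1)^2}\ \ (\rho\downarrow1).\tag{8}$$

We will measure lengths in a suitable unit $\nu$. This leaves $\mathrm{mse}\cdot\mathrm{vse}/(L^2\sigma^4)$ unchanged. After rescaling, we write $s=L/\nu$ for the radius and $b=\lambda/\nu$ for the threshold, and keep the letters $\sigma$ and $R$. For each of our choices of $\nu$,
$$s\to\infty,\qquad\sigma\to0,\qquad d=(s/\sigma)\exp(b^2/2\sigma^2).\tag{9}$$

**Lemma 4 (Undetectable Coordinates).** *Assume (9) with $b$ fixed, and let $b'<b$ and $N=O(s)$. Let $\hat X$ be equivariant under permutations of the first $d$ coordinates, with $\mathrm{mse}=O(s)$. Then, uniformly in $x\in\Theta\cap\mathbb R^N$,*
$$\sum_{i\le N:\ |x_i|\le b'}m_i(x)^2=o(s).$$

We can now state the main result.

**Theorem 4 (Sharp Uncertainty Principle).** *Assume (5). If $R/L^2\to0$ and $R/(L\lambda)\to\rho\in[1,\infty]$, then*
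$$\frac{R\,V(R)}{L^2\sigma^4}\longrightarrow\mathfrak h(\rho).$$
*Consequently, every sequence of estimators with $\mathrm{mse}=o(L^2)$ satisfies*
$$\liminf\frac{\mathrm{mse}(\hat X)\,\mathrm{vse}(\hat X)}{L^2\sigma^4}\ge8\alpha^2,$$
*and this constant is the best possible.*

*Proof of Theorem 4.* The second claim follows from the first, the minimax risk above and (8), by passing to subsequences. The case $\rho=1$ follows from the cases $\rho>1$, by (8) and monotonicity of $V$.

For the lower bounds we touch the risk function with a test function built from a profile, as in comparison arguments for viscosity solutions [14]. For the upper bound we build a potential from the same profile.

*Step 1: Lower bound for $1<\rho<\infty$.* Fix $0<D<\mathcal D(\rho)$. Choose $T_1>0$, and then $\varepsilon\in(0,1)$, so that
$$\omega(T_1)-2\varepsilon-DT_1/4>(1+3\varepsilon)\rho.\tag{10}$$
Take $\nu=\lambda/(1+3\varepsilon)$. Then $b=1+3\varepsilon$ and $R/s\to b\rho$. Consider estimators with $\mathrm{mse}\le R$ and $\mathrm{vse}\le2\sigma^4sv$, for a constant $v$, along a subsequence. It suffices to prove $v\ge D$.

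We may assume permutation equivariance. To see this, average $\Pi^{-1}\hat X(\Pi Y)$ over the permutations $\Pi$ of the first $d$ coordinates, and project onto $\mathbb R^d$. By Jensen's inequality, coordinate $d+1$ can be chosen so that the squared norm equals the average of $\|\hat X(\Pi Y)\|^2$. The new loss is the average of $\|\hat X(\Pi Y)-\Pi x\|^2$, so neither criterion increases.

Let $N=\lceil s/\varepsilon\rceil$, $\tau=\sqrt\sigma$ and $s'=s-N\tau\sim s$. Eventually $N\le d$. On the simplex $\mathcal S=\{x\in\mathbb R_+^N:\sum_ix_i=s'\}$, Lemma 2 gives
$$0\le\bar r\le R,\qquad\|A_{\bar r}\|^2\le(v+o(1))s.\tag{11}$$
Extend $w=w^\varepsilon$ to $0\le u\le1$ by $w(u,T)=u\,\omega_\varepsilon(T)$. By the boundary condition, the extension is $C^1$ and convex in $u$. Let $(x,T)$ maximize
$$\Phi(x,T)=\bar r(x)-\|x\|^2+\sum_iw(x_i,T)-DsT/4$$
over $\mathcal S\times[0,T_1]$.

We first show that the mass $\mu=\sum_{x_i\le1}x_i$ is $o(s)$. Redistribute it among the same coordinates, so that all but at most one equal $0$ or $1+\varepsilon$, and the exception lies in between. Along the segment to this new point, the moving coordinates stay in $[0,1+\varepsilon]$. By (4),
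$$\nabla(\bar r-\|x\|^2)=\bar e-2\bar m .$$
By (3), $\|\bar e\|^2\le2\sigma^2sv=o(s)$. By Lemma 4 with $b'=1+2\varepsilon$, the moving coordinates of $\bar m$ also have squared norm $o(s)$. The segment has length $O(\sqrt s)$, so $\bar r-\|x\|^2$ changes by $o(s)$.

Meanwhile, $\sum_iw(x_i,T)$ increases by at least $c\lfloor\mu/(1+\varepsilon)\rfloor$, where
$$c=\min_{T\le T_1}\big\{w(1+\varepsilon,T)-(1+\varepsilon)\omega_\varepsilon(T)\big\}.$$
This constant is positive because $J>0$. Maximality therefore forces $\mu=o(s)$.

If $T=0$, then $\Phi(x,T)\le R+\mu=(b\rho+o(1))s$. But at time $T_1$ and the barycenter of $\mathcal S$,
$$\Phi\ge s\big(\omega(T_1)-2\varepsilon-DT_1/4-o(1)\big).$$
By (10), we must have $T>0$. Hence $\partial_T\Phi\ge0$ at the maximizer, which reads
$$\sum_{x_i>1}J(x_i,T)^2\ge Ds-\mu J(1,T)^2=(D-o(1))s.\tag{12}$$

Let $P$ project onto the vectors that are supported on $\{i:x_i>1\}$ and sum to zero. Let $\Lambda=\mathrm{diag}(J(x_i,T))$ on these coordinates, and $0$ elsewhere. The second-order condition in $x$ gives
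$$PA_{\bar r}P\succeq P\Lambda P\succeq0 .$$
Within these coordinates, $P$ has corank one. Thus
$$\|A_{\bar r}\|\ge\|P\Lambda P\|\ge\|\Lambda\|-2\sup J .$$
Together with (11) and (12), this yields $v\ge D$.

*Step 2: Lower bound for $\rho=\infty$.* Take $\nu=R/L$, so that $R=s$ after rescaling. Fix $0<D<\kappa^2$, $T_1=(2\kappa/D)^2$ and $0<\varepsilon<\kappa^2/D-1$. Define $\mathcal S$ and $\Phi$ as in Step 1, now with $w=w^\infty$ on all of $[0,\infty)$. Then (11) still holds.

At $T=0$ we have $\Phi=\bar r\le s$. At time $T_1$ and the barycenter, $\Phi\ge s(\kappa^2/D-\varepsilon-o(1))$. So the maximizer has $T>0$, and $\sum_{x_i>0}J(x_i,T)^2\ge Ds$. The second-order argument, applied on $\{i:x_i>0\}$, again gives $v\ge D$. The lower limit of the normalized product is therefore at least $2\kappa^2=8\alpha^2$.

*Step 3: A potential.* If $\rho<\infty$, take $\nu=\lambda$ and $\rho_0=\rho$. If $\rho=\infty$, fix $\rho_0>2$ and take $\nu=R/(\rho_0L)$. In both cases, $b\le1$ eventually and $R/s\to\rho_0$. We will show that
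$$\limsup V(R)/(2\sigma^4s)\le\mathcal D(\rho_0).\tag{13}$$
This finishes the proof; when $\rho=\infty$, let $\rho_0\to\infty$ and use (8).

Fix $1<\rho'<\rho_0$, put $D=\mathcal D(\rho')>0$, and take $\varepsilon\in(0,1)$ with $\rho'+2\varepsilon<\rho_0$. Use the extended $w=w^\varepsilon$ of Step 1, and define
$$G_T(y)=\sum_{i\le d}\big[y_i^2-w(|y_i|,T)+\omega_\varepsilon(T)|y_i|\big]+s\big[\rho'+DT/4-\omega_\varepsilon(T)\big].$$
Each summand equals $y_i^2$ for $|y_i|\le1$. By (7), it is nondecreasing in $|y_i|$ and has a bounded derivative. The last bracket is nonnegative by the choice of $D$. So $G_T\ge0$ on $\mathbb R^d$.

For $x\in\Theta$, put $n_T(x)=\sum_{|x_i|>1}J(|x_i|,T)^2$. This sum has at most $s$ terms. Since $\omega_\varepsilon'\ge0$ and $\|x\|_1\le s$,
$$G_0(x)\le(\rho'+\varepsilon)s,\qquad\partial_TG_T(x)\le\tfrac14\big(Ds-n_T(x)\big).\tag{14}$$

Choose a uniform grid $0=T_0<\dots<T_M$ with $DT_M/4-\omega(T_M)\ge2$. Make it fine enough that $n_T(x)/s$ varies by at most $\varepsilon$ on each cell, for all $x\in\Theta$. By Lemma 3, the grid can be chosen independently of $s,d,\sigma$.

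Call an index $l$ *bad* at $x$ if $n_{T_l}(x)>(D+2\varepsilon)s$. There is a constant $c\in(0,\varepsilon]$ such that
$$l\text{ bad}\quad\Longrightarrow\quad G_{T_l}(x)\ge\min_jG_{T_j}(x)+cs.\tag{15}$$
For $l<M$, this follows by integrating (14) over the next cell. For $l=M$, it follows from $G_{T_M}\ge(\rho'+2)s\ge G_0+s$.

We next remove the jump of the second derivative at $|u|=1$. Let $0\le\chi\le1$ be smooth, equal to $0$ on $[0,1+2\delta]$ and to $1$ on $[1+3\delta,\infty)$. Put $J_l(u)=\chi(|u|)J(|u|,T_l)$, understood as $0$ for $|u|\le1$, and
$$\tilde G_l(y)=\sum_i\Big[y_i^2-2\int_0^{|y_i|}(|y_i|-u)J_l(u)\,du\Big]+G_{T_l}(0).$$
Then $0\le\tilde G_l-G_{T_l}\le6\delta\|y\|_1\sup J$. Fix $\delta$ so that this is at most $cs/2$ on $\Theta$. Finally, set
$$\varphi=-\gamma s\log\Big(\frac1{M+1}\sum_l\exp(-\tilde G_l/\gamma s)\Big),$$
and let $p_l(y)$ be the probability weights proportional to $\exp(-\tilde G_l(y)/\gamma s)$.

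Let $H_l=\tilde G_l-\tilde G_0$. Differentiating twice gives $A_\varphi=\Lambda+\Gamma$, where
$$\Lambda(y)=\sum_lp_l(y)\,\mathrm{diag}\big(J_l(y_i)\big),\qquad\Gamma(y)=\frac1{2\gamma s}\mathrm{Cov}_{l\sim p(y)}\big(\nabla H_l(y)\big).$$
Both matrices are positive semidefinite, and $\varphi\ge0$. So $\varphi$ is a potential.

We have $\varphi\le\min_l\tilde G_l+\gamma s\log(M+1)$. By (15), each bad index has weight at most $\exp(-c/2\gamma)$. Also $\|\Lambda(x)\|^2\le\sum_lp_l\,n_{T_l}(x)$, and each $n_{T_l}$ is $O(s)$. Hence, for a small constant $\gamma$,
$$\varphi(x)\le(\rho'+2\varepsilon)s,\qquad\|\Lambda(x)\|^2\le(D+3\varepsilon)s,\qquad x\in\Theta.\tag{16}$$

*Step 4: Performance of $\hat X_\varphi$.* All estimates below are uniform in $x\in\Theta$, and $C$ does not depend on $s,d,\sigma$. Up to a constant, $H_l(y)=\sum_ih_l(y_i)$. The functions $J_l,h_l,h_l'$ are Lipschitz and vanish for $|u|\le1+2\delta$, and $J_l,h_l'$ are bounded.

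Let $\iota_i=1$ if $|x_i|>\delta$ or $\sigma|Z_i|>1+\delta$, and $\iota_i=0$ otherwise. When $\iota_i=0$, the three functions vanish on the whole interval between $x_i$ and $Y_i$. Put $U_k=\sum_i\iota_i|Z_i|^k$. At most $s/\delta$ coordinates have $|x_i|>\delta$. By (9) and $b\le1$,
$$\mathbb EU_k\le C_ks+C_k\,d\,\sigma^{-k}\exp\big(-(1+\delta)^2/2\sigma^2\big)=O(s)\qquad\text{for every }k\ge0 .$$
The summands are independent. Expanding powers therefore gives $\mathbb EU_k^j=O(s^j)$ for every $j$.

Along the segment from $x$ to $Y$, we have $\langle A_\varphi Z,Z\rangle\le C(U_2+U_1^2/s)$. By (2) and (16),
$$\mathrm{mse}\le(\rho'+2\varepsilon)s+O(\sigma^2s),$$
which is eventually at most $R$.

For the variance, note that $|p_l(Y)-p_l(x)|\le C\sigma U_1/s$. It follows that
$$\|(\Lambda(Y)-\Lambda(x))Z\|\le C\sigma\big(\sqrt{U_4}+s^{-1}U_1\sqrt{U_2}\big),$$
$$\|\Gamma(Y)Z\|\le Cs^{-1}\sqrt{U_0}\,\Big(\max_l|\langle\nabla H_l(x),Z\rangle|+\sigma U_2\Big).$$
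Each $\langle\nabla H_l(x),Z\rangle$ is a centered Gaussian with variance $O(s)$. Therefore
$$\mathbb E\|(A_\varphi(Y)-\Lambda(x))Z\|^2=O(1+\sigma^2s)=o(s).$$

By (2), the gradient of $\mathcal E_x-\sigma^2\langle\Lambda(x)Z,Z\rangle$ in $Z$ is $2\sigma^2(A_\varphi(Y)-\Lambda(x))Z$. The Gaussian Poincaré inequality, $\mathrm{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$, shows that this difference has variance $o(\sigma^4s)$. The quadratic form has variance $2\sigma^4\|\Lambda(x)\|^2$. By (16),
$$\mathrm{vse}\le2\sigma^4s\,(D+3\varepsilon+o(1)).$$
Letting $\varepsilon\to0$ and $\rho'\uparrow\rho_0$ proves (13). ∎

## 6 Discussion

The two ends of the sparse frontier behave differently. Far from the minimax risk, the frontier is the hyperbola $\mathrm{mse}\cdot\mathrm{vse}=8\alpha^2L^2\sigma^4$, which has the product form sought in [2]. Near the minimax risk, (8) says that the least standard deviation of the loss is inversely proportional to the excess mse. Insisting on the exact minimax constant thus costs an unbounded factor in risk.

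A small concession in mse gives a large gain over soft thresholding at level $\lambda$. At a state with $\lfloor L/2\lambda\rfloor$ coordinates equal to $2\lambda$, each of them contributes variance $(4+o(1))\lambda^2\sigma^2$ to the loss of that estimator. Its vse is therefore at least $(2-o(1))L\lambda\sigma^2$. For any fixed $\rho>1$, the frontier is smaller by a factor of order at least $\log(d\sigma/L)$.

Two limitations should be noted. First, the lower bounds hold for all estimators, but the matching constructions use one direction orthogonal, or nearly orthogonal, to $\Theta$. We do not determine the frontier for estimators confined to $\Theta$. Second, the Sobolev constant in Theorem 3 requires the mse to be of larger order than the minimax risk. When it is a large fixed multiple of that risk, the theorem gives only the order of the frontier.

## 7 Conclusion

The mean and the variance of the squared error obey an uncertainty principle that needs no prior. A stable loss forces the risk function to curve upward in all but a limited number of directions, and a uniformly small risk function cannot do so on a large state set. This argument is asymptotically exact. It yields the frontier of regular parametric models, a sharp constant for Sobolev classes, and the whole trade-off curve for sparse states.

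## 8 Appendix

### 8.1 Proof of Lemma 1

The statistics $\hat X_i$ and $\|\hat X\|^2-g$ are square integrable at one state. Gaussian likelihood ratios depend smoothly on the state in $L^2$. Hence $m$ and $q(x)=\mathbb E_x\{\|\hat X\|^2-g\}$ are smooth on $\mathbb R^N$.

Differentiating the likelihood shows that $e$ and $S$ are the gradient and Hessian, at $x'=x$, of
$$x'\mapsto\mathbb E_{x'}\{\mathcal E_x-g\}=q(x')-2\langle m(x'),x\rangle+\|x\|^2 .$$
Thus
$$e_i=\partial_iq-2\langle\partial_im,x\rangle,\qquad S_{ij}=\partial_{ij}q-2\langle\partial_{ij}m,x\rangle=\partial_je_i+2\partial_im_j .$$
The inequality in (3) is Bessel's inequality for the Hermite polynomials of degrees one and two.

If $g=0$, then $r=q-2\langle m,x\rangle+\|x\|^2$, so $\partial_ir=e_i-2(m_i-x_i)$. Differentiate again and substitute $2\partial_jm_i=S_{ij}-\partial_ie_j$ to obtain (4). ∎

### 8.2 Proof of Lemma 2

The bounds on $\bar r$ are immediate. Let $\xi$ have the product prior, with scores $\zeta_j$. Then $\partial_j\bar e_i(x)=-\mathbb E\{e_i(x+\xi)\zeta_j\}$. The scores are orthogonal, so $\|\nabla\bar e\|^2\le(\pi/\tau)^2\,\mathbb E\|e(x+\xi)\|^2$. By (4),
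$$\|A_{\bar r}(x)\|\le\tfrac12\big(\mathbb E\|S(x+\xi)\|^2\big)^{1/2}+\tfrac\pi\tau\big(\mathbb E\|e(x+\xi)\|^2\big)^{1/2}.$$
Cauchy–Schwarz and (3) finish the proof. ∎

### 8.3 Proof of Lemma 3

*Comparison.* Consider functions that are convex in $u\ge1$ and classical for $T>0$. Assume that they have at most quadratic growth, have $w_{uu}$ bounded on compact subsets of $\{T>0\}$ uniformly in $u$, and converge uniformly to their initial data. A subsolution satisfies $w_T\le w_{uu}^2/16$, and $w\le w_u$ at $u=1$. A supersolution satisfies the reverse inequalities.

A subsolution minus a supersolution satisfies $z_T\le az_{uu}$, with $a\ge0$ bounded on those time intervals, and $z\le z_u$ at $u=1$. The boundary inequality excludes a positive maximum at $u=1$. By the maximum principle, $z\le0$ initially implies $z\le0$ later.

*(i)* Take a smooth $J_0\ge1$ that is a multiple of $\sqrt u$ near $1$, equals $1$ for $u\ge1+\varepsilon$, and has $\int_1^\infty(J_0-1)=\frac12$. We solve
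$$J_T=(J^2)_{uu}/8,\qquad J_u=J/2\ \text{ at }u=1,\qquad J(\cdot,0)=J_0 .$$
Multiples of $\sqrt u$ are stationary solutions, so the data are compatible to all orders.

We use the following classical fact [15, Ch. V]. Consider $J_T=(a(J)J_u)_u$ on a bounded interval, with $a$ smooth and bounded between positive constants. Under linear Robin or Neumann conditions and smooth compatible data, it has a smooth solution. On bounded time intervals, the derivatives of the solution obey local bounds depending only on $\sup|J|$, $a$ and the data.

Apply this on $[1,u_0]$, with a Neumann condition at $u_0>2$, after modifying $a(J)=J/4$ outside the range of the following barriers. The constant $\max J_0$ is an upper barrier. A lower barrier is $\psi(u)/(1+CT)$ for large $C$, where $\psi$ is smooth, $\frac12\le\psi\le1$, $\psi=1$ on $[2,\infty)$ and $\psi'(1)\ge\psi(1)/2$. The resulting bounds do not depend on $u_0$. Letting $u_0\to\infty$ gives the required $J$.

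Set
$$w(u,T)=u+2\int_1^u(u-t)J_0(t)\,dt+\frac14\int_0^TJ(u,t)^2dt .$$
Then $w_{uu}=2J$, and (6) holds. At $T=0$, the function $z=w_u-2u$ lies in $[-1,0]$ and vanishes for $u\ge1+\varepsilon$. This gives the bounds on $w(\cdot,0)$.

Next, $z$ is bounded on bounded time intervals and solves $z_T=Jz_{uu}/4$. Its boundary value is $\omega_\varepsilon(T)-2$, where $\omega_\varepsilon$ increases from $1$. The maximum principle gives (7).

Finally, comparison gives $w^\varepsilon\le w^{\varepsilon'}+\varepsilon'$ for any two such solutions. This proves the claims about $\omega$.

*(ii)* We use the classical von Mises change of variables. The function $f(t)=F(2t)/2$ solves $f'''+2ff''=0$, with $f''(0)=\kappa$. Thus $f''>0$, and $f'$ increases from $0$ to $1$. Define $j$ on $[0,\infty)$ by $j(f(t))=f'(t)$. Then $(j^2)'=2f''$ at corresponding points, and $(j^2)''=-4\xi j'(\xi)$. Put
$$W(\xi)=\kappa\xi+2\int_0^\xi(\xi-t)j(t)\,dt .$$
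The functions $4W-2\xi W'$ and $j^2$ have the same second derivative, and the same value and slope at $0$. They are therefore equal.

It follows that $w^\infty=T\,W(u/\sqrt T)$ satisfies $w^\infty_{uu}=2j$ and $w^\infty_T=j^2/4$. The stated bounds follow from $0\le j\le1$. Since $j(\infty)=1$, the initial value is $u^2$, and $0\le w^\infty-u^2\le T/4$.

*(iii)* At $u=1$,
$$w^\infty-w^\infty_u=-2\int_0^1t\,j(t/\sqrt T)\,dt\in[-1,0].$$
Comparison gives $w^\infty-\varepsilon\le w^\varepsilon\le w^\infty+1$. The bounds on $\omega$ follow.

For small $T$, we use the twice-integrated Barenblatt solution [16]. Let $c_0=(3/8)^{1/3}$, $y=u-1$ and $\xi=yT^{-1/3}$. Define
$$B(y,T)=T^{1/3}\big(\tfrac34c_0^2+c_0\xi^2-\tfrac19\xi^4\big)\quad\text{for }\xi^2\le\tfrac32c_0,$$
and $B=y$ otherwise. This function is convex and $C^2$ in $y$ for $T>0$, and $B_T=B_{yy}^2/16$. Also $B_y(0,T)=0$ and $B(0,T)=c_1T^{1/3}$, where $c_1^3=243/4096$.

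For $\eta\in(0,1)$, the function
$$u+B\big(y,T/(1-\eta)\big)+y^2+T/(4\eta)$$
starts from $u^2$. It is a supersolution, because $(p+2)^2\le p^2/(1-\eta)+4/\eta$. The function
$$1+(1+\eta)y+(1-\eta)B\big(y,(1-\eta)T\big)-\varepsilon$$
starts below $u^2-\varepsilon$, and is a subsolution while $c_1T^{1/3}\le\eta$. Hence
$$(1-\eta)^{4/3}c_1T^{1/3}\le\omega(T)-1\le(1-\eta)^{-1/3}c_1T^{1/3}+T/(4\eta),$$
where the left inequality holds for small $T$ and the right one for all $T$.

Now
$$4\sup_{T>0}\frac{c_1T^{1/3}-(\rho-1)}T=\frac9{256(\rho-1)^2},$$
and the maximizer tends to $0$ as $\rho\downarrow1$. This proves that $\mathcal D$ is finite and, letting $\eta\to0$, gives its asymptotics. As a supremum of affine functions, $\mathcal D$ is convex, and hence continuous on $(1,\infty)$. ∎

### 8.4 Proof of Lemma 4

Fix $i\le N$ with $|x_i|\le b'$, and let $x'$ be $x$ with coordinate $i$ set to zero. Under $x'$, equivariance gives $\hat X_i$ the same law as each of $\hat X_{N+1},\dots,\hat X_d$. Therefore
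$$\mathbb E_{x'}\hat X_i^2\le\frac{\mathrm{mse}}{d-N}=O\big(\exp(-b^2/2\sigma^2)\big).$$
Let $E_i=\{|Y_i-x_i|\le\sqrt\sigma\}$. On $E_i$, the likelihood ratio of $x$ to $x'$ is at most $\exp(b'^2/2\sigma^2+b'\sigma^{-3/2})$. Since $b'<b$, we obtain $\mathbb E_x\{\hat X_i^2\mathbf 1_{E_i}\}=o(1)$ uniformly. By Cauchy–Schwarz,
$$m_i(x)^2\le o(1)+2\,\mathbb P(|Z_1|>\sigma^{-1/2})\,\mathbb E_x\hat X_i^2 .$$
Sum over the relevant $i$, for which $\sum\mathbb E_x\hat X_i^2\le2\,\mathrm{mse}+2Nb'^2=O(s)$. ∎
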